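\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\AR}{\widetilde R}
\newcommand{\BR}{\underline R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\SO}{\mathrm{SO}}

\title{The Optimal Size of an Exact Dual\\ for Second-Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

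\begin{document}
\maketitle

\begin{abstract}
Hu recently showed that every second-order cone program has an exact dual that
is again a second-order cone program. For dense programs with $n$ variables and
at most $n$ equations, that dual has worst-case size of order $n^4$. We prove
that the optimal worst-case size is $n^{\omega+o(1)}$, where $\omega\leq 9/4$
is the exponent of matrix multiplication. More precisely, we determine the
optimal size up to a factor $n^{o(1)}$ for each product of Lorentz cones and
each number of equations up to $n$. Our dual runs a fast matrix multiplication
algorithm inside three-dimensional cone constraints. Apart from $0$ and
$\pm1$, its only coefficients are the input entries, each used at most twice,
and one use is not enough. Its value equals the primal value for all real
data, even when the primal is infeasible. The matching lower bound holds for
every exact dual whose coefficients are affine in the data. For sparse programs
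of size $N$ with $\kappa$ nonpolyhedral blocks we obtain size
$O((\kappa+1)N)$, and we show that some sparse programs require
$\Omega(N\log N)$ dual variables. Hence, whatever the value of $\omega$,
second-order cone programming has no exact dual of linear size.
\end{abstract}

\section{Introduction}

The dual of a linear program is as large as the program itself, and it
certifies every finite optimal value. In second-order cone programming (SOCP),
the Lagrangian dual keeps the first property and loses the second. Facial
reduction \cite{BW} repairs the loss, and Ramana \cite{Ramana} showed for
semidefinite programming that the repair can be written as a single conic
program. P\'olik and Terlaky \cite{PT} asked whether this can be done for SOCP
with Lorentz cones alone. Hu \cite{Hu} proved that it can.

The resulting dual is much larger than the primal. It has one stage for each
potential step of facial reduction. Every stage holds a copy of the constraint
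matrix, together with a lift whose size is cubic in the block dimensions. In
this paper we ask how much of this growth is necessary. For dense data we find
that exact duality costs essentially as much as one matrix multiplication,
whose shape is determined by the cone.

\subsection{Problem setting}
\label{sec:setting}

Let $K=K_1\times\cdots\times K_\nu\subseteq\R^n$, where $K_i=\Lc_{n_i}$ is a
Lorentz cone and $\Lc_1=\R_+$. Given data
$\delta=(A,b,c)\in\R^{m\times n}\times\R^m\times\R^n$ with $1\leq m\leq n$,
consider
\begin{equation}
 (P)\qquad p^*=\inf\{\langle c,x\rangle: Ax=b,\ x\in K\},
 \label{eq:primal}
\end{equation}
with $p^*=+\infty$ if $(P)$ is infeasible. Call a block \emph{curved} if
$n_i\geq3$. We write $\kappa$ for the number of curved blocks and put
\begin{equation}
 k=1+\min\{m,\kappa\}.
 \label{eq:k}
\end{equation}

A \emph{formulation} for $(K,m)$ is a program
\begin{equation}
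 \sup\{\langle f(\delta),v\rangle: G(\delta)v=h(\delta),\ v\in C\},
 \label{eq:formulation}
\end{equation}
where $C$ is a fixed product of Lorentz cones and copies of $\R$, and the
entries of $f,G,h$ are real affine functions of $\delta$. The factors $\R_+$
and $\R$ are only a convenience, since they are the two coordinate projections
of $\Lc_2$. As in \cite{Hu}, the \emph{size} is the number of scalar variables,
plus the number of scalar equations, plus the number of entries of $f,G,h$ that
are not identically zero. A formulation is \emph{copying} if each of these
entries is, up to sign, either $1$ or an entry of $\delta$.

A formulation is an \emph{exact dual} if, for every $\delta$, all of its
feasible points have objective value at most $p^*$, and some feasible point has
value $p^*$ whenever $p^*$ is finite. Let $\sigma(K,m)$ be the least size of an
exact dual for $(K,m)$.

For sparse programs we also fix a \emph{pattern}, that is, the set of entries
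of $\delta$ that may be nonzero, and we require exactness only for data with
this pattern. The size $N$ of the pattern is $n+m$ plus the number of these
entries.

\subsection{Main results and implications}

Hu \cite[Theorem~3.5]{Hu} gives a copying exact dual of size
\begin{equation}
 O\Bigl(T\sum_{i=1}^\nu n_i^3+TN\Bigr),
 \label{eq:hu}
\end{equation}
where $T\geq k$ is the Jordan rank of $K$. Let $\AR(n,m,k)$ be the asymptotic
rank of multiplying an $n\times m$ matrix by an $m\times k$ matrix, so that
$\AR(n,n,n)=n^\omega$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that,
for every $\varepsilon>0$ and every $(K,m)$,
\begin{equation}
 c_0\,\AR(n,m,k)\ \leq\ \sigma(K,m)\ \leq\
 C_\varepsilon\,n^\varepsilon\,\AR(n,m,k).
 \label{eq:main}
\end{equation}
Here $c_0>0$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$. The
worst-case size in dimension $n$ is therefore $n^{\omega+o(1)}$. This is at
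most $n^{9/4+o(1)}$ by \cite{OpenAI}, whereas \eqref{eq:hu} can be of order
$n^4$. The proof of \eqref{eq:main} takes three steps.
\begin{enumerate}[leftmargin=2.2em]
\item Subsections~\ref{sec:tangent} and~\ref{sec:chain} encode facial reduction
in $k$ stages. Apart from one multiplication by the constraint matrix, each
stage has size $O(n)$.
\item Subsection~\ref{sec:circuits} shows that cone constraints can evaluate a
bilinear circuit on the data and the variables, at constant cost per gate.
Subsection~\ref{sec:dual} uses this to carry out the multiplications of all
stages as one fast matrix product.
\item Subsections~\ref{sec:kernel} and~\ref{sec:border} show that any exact
dual can verify matrix products, and they extract from it an approximate
bilinear algorithm with proportionally many multiplications.
\end{enumerate}

The dual that achieves the upper bound is copying, so no arithmetic is done on
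the data. It uses each entry at most twice, which is best possible
(Proposition~\ref{prop:twice}). It is also exact in a stronger sense than
required: its set of objective values is always $\{t\in\R:t\leq p^*\}$.

For sparse programs, Theorem~\ref{thm:upper} replaces \eqref{eq:hu} by $O(kN)$.
Theorem~\ref{thm:sparse} gives patterns for which every exact dual has
$\Omega(N\log N)$ variables. This excludes duals of linear size without any
assumption on $\omega$. The same size bounds hold for systems that certify
infeasibility.

\subsection{Relation to prior work}

The staged form of our dual comes from Ramana \cite{Ramana}, in the version due
to Pataki \cite[Corollary~3]{Pataki}. Pataki observed that tangent spaces need
only be represented up to rescaling. Hu \cite{Hu} found the first such
representation by Lorentz cones, and \eqref{eq:hu} is the best size bound we
know of in the literature. The fact that only curved blocks need to be counted
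in facial reduction is due to Louren\c{c}o, Muramatsu, and Tsuchiya \cite{LMT}.
Shortening the stages and reducing their number still leaves size of order
$n^3$ when $K=(\Lc_3)^{n/3}$ and $m=n$, because each stage has its own copy of
$A$. Our upper bound goes below this by removing the copies.

The closest predecessor of our lower bound is a theorem of Chen \cite{Chen}: a
deterministic real decision tree that verifies a matrix product has cost at
least a constant times the border rank. An exact dual has existentially
quantified variables, so that theorem does not apply directly, but we follow
its strategy. Section~\ref{sec:related} gives the details and the sources of
the other ideas we use.

\subsection{Organization}

Section~\ref{sec:prelim} collects facts about cones, facial reduction, and
matrix multiplication. Section~\ref{sec:upper} builds the exact dual and the
infeasibility certificate. Section~\ref{sec:lower} proves the lower bounds.
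Section~\ref{sec:related} compares the methods with earlier ones and describes
the limits of the results.

\section{Conic and algebraic preliminaries}
\label{sec:prelim}

\subsection{Lorentz cones and tangent spaces}

Write $\Lc_d=\{(u_0,\bar u)\in\R\times\R^{d-1}:u_0\geq\|\bar u\|\}$. This cone
is pointed and self-dual, and each of its proper faces is a ray or the origin.
The faces of $K$ are the products of faces of its blocks. Checking one block at
a time shows that every face $F$ of $K$ satisfies
\begin{equation}
 F^*=K+F^\perp.
 \label{eq:nice}
\end{equation}
For $u\in K$, put $\tan(u,K)=(K\cap u^\perp)^\perp$. This space is the product
of the spaces $\tan(u_i,K_i)$. In a single block, $\tan(u,\Lc_d)$ is $\{0\}$ if
$u=0$, it is $\R^d$ if $u$ is interior, and otherwise it is the hyperplane
$\{z:u_0z_0=\langle\bar u,\bar z\rangle\}$.

Most of our constraints use the rotated cone
\[
 \Sc=\{(p,q,r):p\geq0,\ r\geq0,\ q^2\leq pr\}
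    =\{(p,q,r):(p+r,\,p-r,\,2q)\in\Lc_3\}.
\]
A membership of an affine expression in $\Sc$ stands for a new variable in
$\Lc_3$ and three equations. The notation $P\pm X\in\Sc$ stands for two
memberships. A bounded integer coefficient, such as the $2$ above, can be
reduced to coefficients $\pm1$ by duplicating the variable it multiplies. We do
this without further comment.

\begin{lemma}[Multiplication along an extreme ray]
\label{lem:ray}
Let $\mu>0$ and $a\in\R$. Then $\mu(1,a,a^2)\pm(x,y,w)\in\Sc$ if and only if
$y=ax$, $w=a^2x$, and $|x|\leq\mu$.
\end{lemma}

\begin{proof}
The vector $(1,a,a^2)$ spans an extreme ray of $\Sc$, and the midpoint of the
two points lies on this ray. Hence the two points lie in $\Sc$ exactly when
both lie on the ray.
\end{proof}

\subsection{Facial reduction with polyhedral blocks}

The bound $\ell\leq\kappa$ below is a special case of
\cite[Propositions~2 and~8]{LMT}. We give a proof for completeness.

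\begin{lemma}[Short reduction sequences]
\label{lem:fr}
Let $B\in\R^{m\times n}$, $L=\ker B$, and $H=L\cap K$. There are
$\ell\leq\min\{m,\kappa\}$, vectors $g_1,\ldots,g_\ell$, and faces
$F_0=K,F_1,\ldots,F_\ell$ such that
\[
 g_j\in L^\perp\cap F_{j-1}^*,\quad F_j=F_{j-1}\cap g_j^\perp
 \quad(1\leq j\leq\ell),\qquad H^*=L^\perp+F_\ell^*.
\]
\end{lemma}

\begin{proof}
Let $F=\prod_iF^i$ be the face reached so far, so that $H=L\cap F$. Let $I$ be
the set of curved blocks with $F^i=K_i$. For $i\notin I$ the face $F^i$ is
polyhedral. Put
\[
 C_1=\{x:x_i\in K_i\ (i\in I)\},\qquad C_2=\{x:x_i\in F^i\ (i\notin I)\}.
\]
Then $F^*=C_1^*+C_2^*$, and $(L\cap C_2)^*=L^\perp+C_2^*$ by polyhedrality. If
$L\cap C_2$ meets the interior of $C_1$, then
$H^*=C_1^*+(L\cap C_2)^*=L^\perp+F^*$, and we stop. This happens in particular
when $I$ is empty.

Otherwise, separation gives a nonzero $v\in C_1^*$ with
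$-v\in L^\perp+C_2^*$. Thus $g=v+w\in L^\perp$ for some $w\in C_2^*$. We have
$g\in F^*$, and $g_i=v_i\neq0$ for some $i\in I$. Passing from $F$ to
$F\cap g^\perp$ removes $i$ from $I$, so there are at most $\kappa$ steps.
Moreover, $g$ does not vanish on $F$, while all earlier directions do. The
directions are therefore linearly independent in $L^\perp$, so there are at
most $m$ steps.
\end{proof}

\subsection{Matrix multiplication}
\label{sec:mm}

Let $R(p,q,r)$ be the rank of the trilinear form $\langle W,VU\rangle$, where
$V$ is $p\times q$, $U$ is $q\times r$, and $W$ is $p\times r$. This is the
least number of products $\ell_1(V)\ell_2(U)\ell_3(W)$ of linear forms that sum
to it. The border rank $\BR(p,q,r)$ is the least $s$ for which the form is a
limit of complex trilinear forms of rank at most $s$. The asymptotic rank is
\[
 \AR(p,q,r)=\lim_{j\to\infty}R(p^j,q^j,r^j)^{1/j}.
\]
We use the following standard facts; see \cite[Chapters~14 and~15]{BCS} and
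\cite{Strassen}. The value of $\AR$ is the same over $\mathbb Q$, $\R$, and
$\mathbb C$. It is symmetric and nondecreasing in its arguments, and
\begin{equation}
 \max\{pq,qr,pr\}\leq\AR(p,q,r)\leq pqr,\qquad
 \AR(pp',qq',rr')\leq p'q'r'\,\AR(p,q,r).
 \label{eq:ar}
\end{equation}
Also $\AR(p^j,q^j,r^j)=\AR(p,q,r)^j$ and $\AR(n,n,n)=n^\omega$. Finally, Bini's
theorem \cite{Bini} gives $\AR(p,q,r)\leq\BR(p,q,r)$.

A \emph{bilinear circuit} with data inputs $a$ and variable inputs $\lambda$ is
a finite sequence of wires of two kinds. A \emph{data wire} is an entry of $a$,
the constant $0$, or the sum or difference of two earlier data wires. A
\emph{variable wire} is an entry of $\lambda$, the constant $0$, the sum or
difference of two earlier variable wires, or the product of an earlier data
wire and an earlier variable wire. The outputs are variable wires. The next
lemma is the usual recursive algorithm, in a form that is uniform in the shape
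and needs no constants.

\begin{lemma}[Circuits for matrix products]
\label{lem:fast}
Fix $\varepsilon>0$. For all $p,q,r\geq1$ there are an integer $\Delta\geq1$
and a bilinear circuit with $O_\varepsilon((pqr)^\varepsilon\AR(p,q,r))$ wires
that computes $\Delta VU$ from data inputs $V\in\R^{p\times q}$ and variable
inputs $U\in\R^{q\times r}$.
\end{lemma}

\begin{proof}
Fix an integer $h\geq4/\varepsilon$ and put
$j=\lceil h^{-1}\log_2(2pqr)\rceil$. Choose $p_0\in\{1,2,4,\ldots,2^h\}$ with
$p\leq p_0^j\leq2^jp$, and choose $q_0,r_0$ in the same way. Put
$\rho=\AR(p_0,q_0,r_0)$. By \eqref{eq:ar}, $\rho^j\leq8^j\AR(p,q,r)$.

Only finitely many triples $(p_0,q_0,r_0)$ occur. For each of them, fix an
integer $e\geq1$ and a rational decomposition for the shape
$(p_0^e,q_0^e,r_0^e)$ with at most $(2\rho)^e$ terms. After denominators are
cleared, it computes a positive integer multiple of the product, and its
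integer coefficients can be applied by repeated addition and subtraction. Apply
it recursively to blocks. The matrices handled by a recursion of depth $i$ have
at most $\rho^{ei}$ entries each, by \eqref{eq:ar}. The number $w_i$ of wires
therefore satisfies
\[
 w_i\leq(2\rho)^ew_{i-1}+O_\varepsilon(\rho^{ei}),
\]
so $w_i=O_\varepsilon((2\rho)^{ei})$. Take $i=\lceil j/e\rceil$ and pad the
inputs with zeros. The circuit has
$O_\varepsilon((2\rho)^j)=O_\varepsilon(16^j\AR(p,q,r))$ wires, and
$16^j\leq16(2pqr)^\varepsilon$.
\end{proof}

\section{The exact dual and infeasibility certificates}
\label{sec:upper}

Lemma~\ref{lem:ray} multiplies a variable by a number $a$ that is stored in a
cone vector, so that $a$ need not appear as a coefficient. We apply it in two
places. In the tangent lift, $a$ is a ratio of coordinates of a reducing
direction. In the circuit simulation, $a$ is a linear form in the data.

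\subsection{A tangent lift of linear size}
\label{sec:tangent}

Let $\Tc(\Lc_1)=\{(u,z):u\pm z\geq0\}$. For $d\geq2$, let $\Tc(\Lc_d)$ be the
set of $(u,z)\in\R^d\times\R^d$ for which there are scalars
$r_i,\zeta_i,\rho_i$ with
\begin{equation}
 (u_0,u_i,r_i)\pm(z_i,\zeta_i,\rho_i)\in\Sc\quad(1\leq i<d),\qquad
 \sum_{i=1}^{d-1}r_i=u_0,\qquad \sum_{i=1}^{d-1}\zeta_i=z_0.
 \label{eq:lift}
\end{equation}
Define $\Tc(K)$ by imposing these conditions in each block. This system has
size $O(n)$.

\begin{proposition}[Properties of the lift]
\label{prop:tangent}
Let $u\in K$ and $z\in\R^n$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If $(u,z)\in\Tc(K)$, then $z\in\tan(u,K)$.
\item If $z\in\tan(u,K)$, then $(Mu,z)\in\Tc(K)$ for all sufficiently large
$M$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to treat one block $\Lc_d$. The case $d=1$ is immediate, so let
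$d\geq2$. Averaging the two memberships in \eqref{eq:lift} gives
$(u_0,u_i,r_i)\in\Sc$.

Suppose that $u=0$. In (a), the $r_i$ are nonnegative with sum zero, so they
vanish. Since $\Sc$ is pointed, $z_i=\zeta_i=0$ for $1\leq i<d$, and hence
$z=0$. In (b), $z=0$ and we set all auxiliary variables to zero.

Suppose that $u$ is interior. Then (a) is trivial. For (b), choose
$r_i'>u_i^2/u_0$ with sum $u_0$, so that each $(u_0,u_i,r_i')$ is interior to
$\Sc$. Take $r_i=Mr_i'$, $\rho_i=0$, and any fixed $\zeta_i$ with sum $z_0$.
The memberships for $(Mu,z)$ then hold when $M$ is large.

Finally, suppose that $u_0=\|\bar u\|>0$, and put $a_i=u_i/u_0$. In (a) we have
$r_i\geq u_0a_i^2$, and both sides sum to $u_0$. Hence
$(u_0,u_i,r_i)=u_0(1,a_i,a_i^2)$. Lemma~\ref{lem:ray} gives $\zeta_i=a_iz_i$,
so $z_0=\sum_ia_iz_i$. This is the equation of $\tan(u,\Lc_d)$. For (b), take
$r_i=Mu_0a_i^2$, $\zeta_i=a_iz_i$, and $\rho_i=a_i^2z_i$. By
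Lemma~\ref{lem:ray}, this works whenever $Mu_0\geq\max_i|z_i|$.
\end{proof}

\subsection{An SOCP representation of the dual of a conic section}
\label{sec:chain}

The next proof is Pataki's rescaling argument \cite[Corollary~3]{Pataki}, as
presented in \cite[Lemma~3.4]{Hu}. We apply it to the new lift and the shorter
reduction sequence.

\begin{lemma}[Representation in $k$ stages]
\label{lem:chain}
Let $B\in\R^{m\times n}$ and $H=\ker B\cap K$. A vector $y$ lies in $H^*$ if
and only if there are $y_1,\ldots,y_k$ in the range of $B^T$, points
$q_1,\ldots,q_k\in K$, and vectors $z_1,\ldots,z_k$ such that
\begin{equation}
\begin{gathered}
 y_j=q_j+z_j\quad(1\leq j<k),\qquad y-y_k=q_k+z_k,\\
 z_1=0,\qquad (q_j,z_{j+1})\in\Tc(K)\quad(1\leq j<k).
\end{gathered}
\label{eq:chain}
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{eq:chain} and let $x\in H$. Every $y_j$ is orthogonal to $x$. If
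$j<k$ and $z_j\perp x$, then $q_j\perp x$, and
Proposition~\ref{prop:tangent}(a) gives $z_{j+1}\perp x$. By induction
$z_k\perp x$. Hence $\langle y,x\rangle=\langle q_k,x\rangle\geq0$.

Conversely, let $y\in H^*$. Extend the sequence of Lemma~\ref{lem:fr} by zero
directions to length $k-1$. Write $y=y_k+g_k$, with $y_k$ in the range of $B^T$
and $g_k\in F_{k-1}^*$. By \eqref{eq:nice}, $g_j=a_j+r_j$ with $a_j\in K$ and
$r_j\in F_{j-1}^\perp$ for $1\leq j\leq k$. Let $\bar a_j$ and $\bar r_j$ be
the sums of the first $j$ of these vectors. For $j<k$ we have
$F_j=F_{j-1}\cap a_j^\perp$. Since each $a_i$ is nonnegative on $K$, it follows
that $F_j=K\cap\bar a_j^\perp$, and so $F_j^\perp=\tan(\bar a_j,K)$. Since the
faces decrease, $\bar r_j\in F_{j-1}^\perp$.

Put $q_k=a_k$ and $z_k=r_k$. For $j=k-1,\ldots,1$, suppose that
$z_{j+1}\in F_j^\perp$ has been chosen. Proposition~\ref{prop:tangent}(b) gives
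$M_j>0$ with $(M_j\bar a_j,z_{j+1})\in\Tc(K)$. Set
\[
 q_j=M_j\bar a_j,\qquad z_j=M_j\bar r_j\in F_{j-1}^\perp,\qquad
 y_j=M_j(g_1+\cdots+g_j).
\]
At the end $z_1\in K^\perp=\{0\}$, so \eqref{eq:chain} holds.
\end{proof}

The system \eqref{eq:chain} has size $O(kn)$ and does not involve $B$. It
remains to express that $y_1,\ldots,y_k$ lie in the range of $B^T$ without
writing $B$ down $k$ times.

\subsection{An SOCP representation of bilinear circuits}
\label{sec:circuits}

\begin{proposition}[Circuit simulation]
\label{prop:circuit}
Suppose that a bilinear circuit with $s$ wires computes $\Psi(a,\lambda)$.
There is a copying SOCP system of size $O(s)$, in which each entry of $a$
occurs at most twice, with the following property. For every real $a$, the
projection of its feasible set onto the variables $(\lambda,y)$ is
$\{(\lambda,y):y=\Psi(a,\lambda)\}$.
\end{proposition}

\begin{proof}
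Introduce one variable $\mu\geq1$. For each data wire $e$, let $a_e$ be its
value, and introduce variables $\alpha_e,\beta_e$. We impose constraints whose
unique solution, for each $\mu\geq1$, is
\begin{equation}
 (\mu,\alpha_e,\beta_e)=\mu(1,a_e,a_e^2).
 \label{eq:stored}
\end{equation}
For the constant wire, impose $\alpha_e=\beta_e=0$. For an input wire, impose
\[
 \alpha_e=a_e\mu,\qquad \beta_e=a_e\alpha_e.
\]
The data occur nowhere else. For the sum or difference of wires $e$ and $f$,
introduce variables for both the sum and the difference, and impose
\begin{equation}
\begin{gathered}
 \alpha_+=\alpha_e+\alpha_f,\qquad \alpha_-=\alpha_e-\alpha_f,\qquad
 \beta_++\beta_-=2\beta_e+2\beta_f,\\
 (\mu,\alpha_+,\beta_+)\in\Sc,\qquad(\mu,\alpha_-,\beta_-)\in\Sc.
\end{gathered}
\label{eq:parallelogram}
\end{equation}
Assume that \eqref{eq:stored} holds for $e$ and $f$. The two memberships then
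say that $\beta_+\geq\mu(a_e+a_f)^2$ and $\beta_-\geq\mu(a_e-a_f)^2$. The
right-hand sides add up to $2\mu a_e^2+2\mu a_f^2$, which equals
$\beta_++\beta_-$. Thus \eqref{eq:parallelogram} holds exactly when both
inequalities are tight. This proves \eqref{eq:stored} for the new wire.

Next introduce one variable for each variable wire. Constants, sums, and
differences are expressed by linear equations. If the wire $x'$ is the product
of the data wire $e$ and the variable wire $x$, introduce a new variable $w$
and impose
\[
 (\mu,\alpha_e,\beta_e)\pm(x,x',w)\in\Sc.
\]
By \eqref{eq:stored} and Lemma~\ref{lem:ray}, a suitable $w$ exists if and only
if $x'=a_ex$ and $|x|\leq\mu$. Hence every feasible point gives each wire its
correct value. Conversely, given $\lambda$, evaluate the circuit and take
$\mu\geq1$ at least as large as the absolute value of every variable wire. This
yields a feasible point. Each wire contributes $O(1)$ to the size.
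\end{proof}

\subsection{An exact dual of nearly optimal size}
\label{sec:dual}

Homogenize $(P)$ by setting
\begin{equation}
 B=[\,A\ \ {-b}\,],\qquad H=\{(x,\tau)\in K\times\R_+:Ax=\tau b\}.
 \label{eq:H}
\end{equation}
The cone $K\times\R_+$ also has $\kappa$ curved blocks, so $k$ is unchanged.
With variables $t,\gamma\in\R$ and $\xi,s\in\R^n$, define
\begin{equation}
\begin{aligned}
 (D)\qquad\sup\quad&t\\
 \text{subject to}\quad&(c+\xi,-t)\in H^*,\qquad(0,-\gamma)\in H^*,\\
 &(\gamma,\xi_i,s_i)\in\Sc\qquad(1\leq i\leq n).
\end{aligned}
\label{eq:dual}
\end{equation}
The variable $\gamma$ can be positive only when $(P)$ is infeasible, and only
then can $\xi$ be nonzero.

To write $(D)$ as a formulation, replace each of the two memberships in $H^*$
by a copy of \eqref{eq:chain} for the cone $K\times\R_+$. Let
$Y\in\R^{(n+1)\times2k}$ have the vectors $y_j$ of both copies as its columns.
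Choose a bilinear circuit that computes $\Delta B^T\Lambda$, for some integer
$\Delta\geq1$, from data inputs $B$ and variable inputs
$\Lambda\in\R^{m\times2k}$. Impose $Y=\Delta B^T\Lambda$ through
Proposition~\ref{prop:circuit}. Since $\Lambda$ is free, this says exactly that
the columns of $Y$ lie in the range of $B^T$.

\begin{theorem}[Exact dual of nearly optimal size]
\label{thm:upper}
The formulation $(D)$ is copying and uses each entry of $(A,b,c)$ at most
twice. For all real data, the set of objective values of its feasible points is
\[
 \{t\in\R:t\leq p^*\}.
\]
In particular, $(D)$ is an exact dual. The circuit can be chosen so that the
size of $(D)$ is
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item $O_\varepsilon\bigl(n^\varepsilon\AR(n,m,k)\bigr)$, and hence
$O_\varepsilon(n^{\omega+\varepsilon})$, for any fixed $\varepsilon>0$; or
\item $O(kN)$, for data with any given pattern of size $N$.
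\end{enumerate}
\end{theorem}

\begin{proof}
The entries of $A$ and $b$ occur only in the system of
Proposition~\ref{prop:circuit}, and each entry of $c$ occurs once. By that
proposition and Lemma~\ref{lem:chain}, the formulation has the same objective
values as \eqref{eq:dual}.

Suppose that $(P)$ has a feasible point $\bar x$. Since $(\bar x,1)\in H$, the
second membership in \eqref{eq:dual} gives $\gamma\leq0$. The last line then
forces $\gamma=0$ and $\xi=0$. These values satisfy both conditions, with
$s=0$. So $t$ is an objective value if and only if $(c,-t)\in H^*$. The vector
$(c,-t)$ is nonnegative on the points of $H$ with $\tau>0$ if and only if
$t\leq p^*$. These points are dense in $H$, because one can add small positive
multiples of $(\bar x,1)$. Hence $(c,-t)\in H^*$ if and only if $t\leq p^*$.

If $(P)$ is infeasible, then $\tau=0$ on $H$. Every $t\in\R$ is then an
objective value: take $\gamma=1$, $\xi=-c$, and $s_i=c_i^2$.

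Outside the circuit, $(D)$ has size $O(kn)$. For (a), use Lemma~\ref{lem:fast}
with $\varepsilon/3$ and the shape $(n+1,m,2k)$. We have $m,k\leq n$, and
\eqref{eq:ar} gives $\AR(n+1,m,2k)\leq4\AR(n,m,k)$ and $kn\leq\AR(n,m,k)$. For
(b), use the circuit that has, for each column of $\Lambda$, one product and
one sum for each entry of $B$ in the pattern.
\end{proof}

\subsection{Infeasibility certificates}

\begin{corollary}[Certificates of the same size]
\label{cor:infeasible}
There is a copying SOCP system that is feasible if and only if
$\{x\in K:Ax=b\}$ is empty. It uses each entry of $(A,b)$ at most twice, and it
can be chosen to satisfy either size bound of Theorem~\ref{thm:upper}.
\end{corollary}

\begin{proof}
The set is empty if and only if $\tau=0$ on $H$, that is, if and only if
$(0,-1)\in H^*$. Expand this membership as in Subsection~\ref{sec:dual}.
\end{proof}

\begin{example}[Four dense families]
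Let $m=n$. The table compares \eqref{eq:hu} with the optimal size, which is
given by Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower} below. The third
row uses the bound $\AR(n,n,\sqrt n)=n^{2+o(1)}$ from \cite{Uznanski}.
\[
\begin{array}{lcc}
\toprule
 K&\text{bound \eqref{eq:hu}}&\sigma(K,n)\\
\midrule
 \Lc_n&O(n^3)&\Theta(n^2)\\
 \Lc_{n/2}\times\R_+^{n/2}&O(n^4)&\Theta(n^2)\\
 (\Lc_{\sqrt n})^{\sqrt n}&O(n^{5/2})&n^{2+o(1)}\\
 (\Lc_3)^{n/3}&O(n^3)&n^{\omega+o(1)}\\
\bottomrule
\end{array}
\]
\end{example}

\section{Lower bounds for exact duals}
\label{sec:lower}

In this section an exact dual is an arbitrary formulation
\eqref{eq:formulation} with the two properties of
Subsection~\ref{sec:setting}. It need not come from facial reduction. We use
only that it is feasible when $p^*=0$ and infeasible when $p^*=-\infty$.

We shall treat its constraints as polynomial equations. A membership
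$(v_0,\bar v)\in\Lc_d$ holds if and only if there are real $\eta,\eta'$ with
\begin{equation}
 v_0=\eta^2,\qquad v_0^2-\|\bar v\|^2=(\eta')^2.
 \label{eq:slack}
\end{equation}
The equations $G(\delta)v=h(\delta)$ also have degree at most two, jointly in
$(\delta,v)$.

\subsection{Programs that test an inclusion of kernels}
\label{sec:kernel}

For $E\in\R^{e\times p}$ and $Z\in\R^{d\times p}$, put $t_0=0$ and consider
\begin{equation}
 \inf\bigl\{-t_d:\ x\in\R^p,\ Ex=0,\ \
 (u_j,t_j,s_j)\in\Sc,\ \ u_j=t_{j-1}+(Zx)_j\ \ (1\leq j\leq d)\bigr\}.
 \label{eq:test}
\end{equation}

\begin{lemma}[Kernel test]
\label{lem:kernel}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If $\ker E\subseteq\ker Z$, then $t_d=0$ at every feasible point of
\eqref{eq:test}, and the value is $0$. Otherwise $t_d$ takes every real value,
and the value is $-\infty$.
\item Suppose that $m\geq d+e$, and that $K$ has $d$ curved blocks whose
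removal leaves dimension at least $p+1$. Then there are data $\delta(E,Z)$ for
$(K,m)$, affine in $(E,Z)$, for which $(P)$ has the same value as
\eqref{eq:test}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The origin is feasible. If the inclusion holds, then
$t_j^2\leq t_{j-1}s_j$ for every $j$, so all $t_j$ vanish. Otherwise, choose
$x\in\ker E$ such that $Zx\neq0$ and the first nonzero coordinate $(Zx)_j$ is
positive. Put $t_i=s_i=0$ for $i<j$, put $t_i=1-(Zx)_{i+1}$ for $j\leq i<d$,
and choose $t_d$ arbitrarily. Then $u_i=0$ for $i<j$ and $u_i>0$ for $i\geq j$.
Setting $s_i=t_i^2/u_i$ for $i\geq j$ gives a feasible point.

(b) A curved block projects onto $\Lc_3$, so it maps linearly onto $\Sc$. Let
$K'$ be the product of the remaining blocks. Choose a surjective linear map
from its ambient space to $\R^p$ whose kernel contains an interior point of
$K'$. The image of $K'$ is a cone containing a neighborhood of $0$, so it is
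$\R^p$. Thus a fixed linear map sends $K$ onto $\Sc^d\times\R^p$. Substitute it
in \eqref{eq:test} and add $m-d-e$ equations $0=0$.
\end{proof}

For $V\in\R^{d\times e}$, $U\in\R^{e\times r}$, and $W\in\R^{d\times r}$, take
$p=r+e$ and
\begin{equation}
 E=[\,U\ \ {-I}\,],\qquad Z=[\,{-W}\ \ V\,].
 \label{eq:EZ}
\end{equation}
Then $\ker E\subseteq\ker Z$ if and only if $W=VU$.

\subsection{A matching lower bound for dense programs}
\label{sec:border}

The constraints of an exact dual can be degenerate at every solution, so we
cannot apply the implicit function theorem to them. We work with penalized
problems and pass to a limit.

We use three standard facts about semialgebraic functions \cite{vdD}. A
semialgebraic family of nonempty sets has a semialgebraic selection. A
semialgebraic function on an open set is $C^3$ outside the zero set of some
nonzero polynomial. A semialgebraic function of $t>0$ has a limit in
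$[-\infty,+\infty]$ as $t\downarrow0$.

Write $D^3g(\theta)$ for the cubic form
$h\mapsto\frac{d^3}{d\tau^3}g(\theta+\tau h)\big|_{\tau=0}$. Let $\Sigma$ be a
closed set of cubic forms on $\R^l$. Call a semialgebraic function
$g:\R^l\to\R$ \emph{of type $\Sigma$} if, on some dense open set, $g$ is $C^3$
and $D^3g(\theta)\in\Sigma$. By continuity, $D^3g(\theta)\in\Sigma$ then holds
on every open set where $g$ is $C^3$.

\begin{lemma}[Passage to the limit]
\label{lem:limit}
Let $g_t(\theta)$ be semialgebraic in $(t,\theta)\in(0,\infty)\times\R^l$.
Suppose that each $g_t$ is of type $\Sigma$, and that $g_t$ converges pointwise
to $g_0:\R^l\to\R$ as $t\downarrow0$. Then $g_0$ is of type $\Sigma$.
\end{lemma}

\begin{proof}
The limit $g_0$ is semialgebraic. Choose a nonzero polynomial $\pi(t,\theta)$
such that $g_t(\theta)$ is jointly $C^3$ where $t>0$ and $\pi\neq0$. After
dividing by a power of $t$, we may assume that $\pi(0,\cdot)$ is not the zero
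polynomial. There is a dense open set on which $\pi(0,\cdot)\neq0$ and $g_0$ is
$C^3$. Each of its points lies in an open ball $\mathcal B$ such that $g_0$ is
$C^3$ on $\mathcal B$ and $g_t(\theta)$ is $C^3$ on $(0,t_0)\times\mathcal B$
for some $t_0>0$. It suffices to show that $D^3g_0\in\Sigma$ on $\mathcal B$.

Let $\varphi$ be semialgebraic and $C^1$ on $(0,t_0)\times\mathcal B$. Suppose
that $\varphi(t,\theta)\to0$ as $t\downarrow0$ for all $\theta$ in a comeager
subset $X$ of $\mathcal B$. We claim that
$\partial_i\varphi=\partial\varphi/\partial\theta_i$ also tends to zero on a
comeager subset. For integers $j>1/t_0$, the set
\[
 X_j=\{\theta\in\mathcal B:|\partial_i\varphi(t,\theta)|\geq1/j
       \text{ for all }t\in(0,1/j)\}
\]
is closed in $\mathcal B$. Suppose that it contains a ball. By the Baire
category theorem, that ball contains two points $\theta$ and $\theta+\eta e_i$
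of $X$ with $\eta>0$. The mean value theorem gives
$|\varphi(t,\theta+\eta e_i)-\varphi(t,\theta)|\geq\eta/j$ for all $t<1/j$,
which contradicts the choice of $X$. Thus $\bigcup_jX_j$ is meager. Outside
this union, $\liminf_{t\downarrow0}|\partial_i\varphi(t,\theta)|=0$. The limit
exists by semialgebraicity, so it is zero. This proves the claim.

Start from $\varphi=g_t-g_0$ and apply the claim three times, in all coordinate
directions. It follows that $D^3g_t(\theta)\to D^3g_0(\theta)$ on a dense
subset of $\mathcal B$. Since $\Sigma$ is closed, $D^3g_0\in\Sigma$ on this
subset, and hence on $\mathcal B$.
\end{proof}

\begin{proposition}[Quadratic systems that verify products]
\label{prop:border}
Let $\theta=(U,V,W)$ be as in \eqref{eq:EZ}, and let $\Gamma=\{\theta:W=VU\}$.
Consider finitely many real polynomials $f_i(\theta,z)$ of degree at most two.
Suppose that their quadratic parts all lie in the span of $s$ products of two
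linear forms, and that the projection of their common real zero set onto
$\theta$ is $\Gamma$. Then $\BR(d,e,r)\leq6s$.
\end{proposition}

\begin{proof}
Let $\Sigma$ be the closure of the set of cubic forms in $\theta$ that are sums
of $s$ products of three real linear forms. It is invariant under real scaling.
Put $F=\sum_if_i^2$. For $t,\eta>0$ and $w=(\theta',z)$, define
\[
 \Phi(\theta,w)=\|\theta-\theta'\|^2+t\|z\|^2+\eta^{-1}F(w),\qquad
 g_{t,\eta}(\theta)=\min_w\Phi(\theta,w).
\]
The minimum exists by coercivity.

We first show that $g_{t,\eta}$ is of type $\Sigma$. Choose a semialgebraic
minimizer $w(\theta)$, and work on a dense open set where it is $C^3$. Given
$h$, put $\chi(\tau)=(\theta+\tau h,\,w(\theta+\tau h))$. The chain rule gives
\[
 (\Phi\circ\chi)'''=D^3\Phi[\chi',\chi',\chi']+3D^2\Phi[\chi',\chi'']
 +D\Phi[\chi'''].
\]
The vectors $\chi''$ and $\chi'''$ have only $w$-components. The last term
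vanishes because $\nabla_w\Phi(\chi(\tau))=0$ for all small $\tau$. The middle
term vanishes by differentiating this identity. The first two summands of
$\Phi$ are quadratic, so only $F$ contributes to the remaining term. If $Q_i$
denotes the quadratic part of $f_i$, we obtain
\[
 D^3g_{t,\eta}(\theta)[h]=\frac{12}{\eta}\sum_i
 \langle\nabla f_i(w(\theta)),\dot w\rangle\,Q_i(\dot w),
 \qquad \dot w=Dw(\theta)h.
\]
Expand each $Q_i$ in the $s$ given products and collect terms. Since $\dot w$
is linear in $h$, the result is a sum of $s$ products of three linear forms in
$h$.

Next we pass to the limit twice. Put
\[
 g_t(\theta)=\min\{\|\theta-\theta'\|^2+t\|z\|^2:F(\theta',z)=0\}.
\]
We have $g_{t,\eta}\leq g_t$. For fixed $\theta$ and $t$, the minimizers
defining $g_{t,\eta}(\theta)$ are therefore bounded and satisfy
$F\leq\eta g_t(\theta)$. Their cluster points as $\eta\downarrow0$ satisfy
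$F=0$, so $g_{t,\eta}\to g_t$ pointwise. As $t\downarrow0$, the function $g_t$
decreases pointwise to $g_0=\dist(\cdot,\Gamma)^2$. Two applications of
Lemma~\ref{lem:limit} show that $g_0$ is of type $\Sigma$.

The set $\Gamma$ is a closed smooth submanifold through the origin, so $g_0$ is
smooth near the origin and $D^3g_0(0)\in\Sigma$. To compute this form, let
$\theta'=(U',V',W')$ be the point of $\Gamma$ nearest to a small $\theta$. Then
$\|\theta'\|\leq2\|\theta\|$, and $\theta-\theta'$ is normal to $\Gamma$ at
$\theta'$. Normality means that
\[
 U-U'=-(V')^T(W-W'),\qquad V-V'=-(W-W')(U')^T.
\]
Both differences are $O(\|\theta\|^2)$, so $W'=V'U'=VU+O(\|\theta\|^3)$.
Consequently
\[
 g_0(\theta)=\|W\|^2-2\langle W,VU\rangle+O(\|\theta\|^4),
\]
and hence $\langle W,VU\rangle\in\Sigma$.

Finally, consider the linear map that takes a cubic form to its part of degree
one in each of $U$, $V$, and $W$. It fixes $\langle W,VU\rangle$, and it sends
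a product of three linear forms to a trilinear form of rank at most six. Thus
$\langle W,VU\rangle$ is a limit of trilinear forms of rank at most $6s$.
\end{proof}

\begin{theorem}[Lower bound for dense programs]
\label{thm:lower}
There is an absolute constant $c_0>0$ such that
\[
 \sigma(K,m)\geq c_0\,\AR(n,m,k)
\]
for every product $K\subseteq\R^n$ of Lorentz cones and every $1\leq m\leq n$.
Consequently, the maximum of $\sigma(K,m)$ over all such pairs is
$\Omega(n^\omega)$ and is at most $n^{\omega+o(1)}$.
\end{theorem}

\begin{proof}
Fix an exact dual of size $\sigma$. We first show that $\sigma\geq mn$. If not,
then fewer than $mn$ entries of the dual depend on the data. Hence there is
$A\neq0$ such that $(A,0,c)$ and $(0,0,c)$ have the same dual for every $c$.
Since $K$ is pointed, we can choose $c\notin K$ equal to a row of $A$ or its
negative. Then $p^*=0$ for $(A,0,c)$ and $p^*=-\infty$ for $(0,0,c)$, a
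contradiction. If $k\leq8$, this proves the bound, because
$\AR(n,m,k)\leq8mn$.

Now let $k\geq9$, so that $m,n,\kappa\geq8$. Put
\[
 d=\lfloor(k-1)/2\rfloor,\qquad e=\lfloor m/8\rfloor,\qquad
 r=\lfloor n/4\rfloor.
\]
The $d$ smallest curved blocks have total dimension at most $n/2$. Also
$r+e+1\leq n/2$ and $d+e+1\leq m$. So Lemma~\ref{lem:kernel}(b) applies to the
matrices \eqref{eq:EZ}. At the resulting data, which are affine in
$\theta=(U,V,W)$, the dual is feasible if and only if $W=VU$.

Rewrite its cone constraints using \eqref{eq:slack}. The quadratic parts of the
resulting equations are spanned by one product for each nonconstant entry of
$G$, together with the squares of the dual variables and the slacks. This makes
at most $3\sigma$ products. Proposition~\ref{prop:border} and Bini's theorem
give $\AR(d,e,r)\leq18\sigma$. Since $k\leq4d$, $m\leq16e$, and $n\leq8r$,
symmetry and \eqref{eq:ar} give $\AR(n,m,k)\leq512\cdot18\,\sigma$.

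For the last statement, take $m=n$ and $\kappa=\lfloor n/3\rfloor$ in the lower
bound, and use Theorem~\ref{thm:upper}(a) for the upper bound.
\end{proof}

\subsection{No exact dual has linear size}
\label{sec:sparse}

If $\omega=2$, the bound of Theorem~\ref{thm:lower} is only linear in the input
size. We now prove a superlinear bound that does not depend on $\omega$. Let
$S_{ab}=e_ae_b^T-e_be_a^T$ for $1\leq a<b\leq d$. The matrix
$\exp(\phi S_{ab})$ is a rotation in the coordinate plane $(a,b)$.

\begin{lemma}[A rotation with many factorizations]
\label{lem:rotations}
Let $d\geq2$ and $l=\binom d2$. There are $S_1,\ldots,S_l\in\{S_{ab}\}$ and
$W\in\SO(d)$ such that the number of solutions $\phi\in(\R/2\pi\mathbb Z)^l$ of
\begin{equation}
 \exp(\phi_1S_1)\cdots\exp(\phi_lS_l)=W
 \label{eq:rotations}
\end{equation}
is finite and at least $\exp\bigl(\tfrac14d^2\log d-O(d^2)\bigr)$.
\end{lemma}

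\begin{proof}
Give the skew-symmetric matrices the inner product
$\frac12\operatorname{tr}(X^TY)$, for which the $S_{ab}$ form an orthonormal
basis. Give $\SO(d)$ the corresponding bi-invariant metric. Let $M(\phi)$ be
the left side of \eqref{eq:rotations}, and let $P_j$ be the product of its
first $j$ factors. Then
\[
 X_j:=(\partial M/\partial\phi_j)M^{-1}=P_{j-1}S_jP_{j-1}^T
\]
is a unit vector. The absolute value of the Jacobian determinant of $M$ is
\[
 J(\phi)=\prod_{j=1}^l
 \dist\bigl(X_j,\operatorname{span}\{X_1,\ldots,X_{j-1}\}\bigr)\leq1.
\]

Fix $\phi$, and choose $S_1,\ldots,S_l$ independently and uniformly from the
basis. Given $S_1,\ldots,S_{j-1}$, the vector $X_j$ is uniform over an
orthonormal basis. Its expected squared distance from a fixed subspace of
dimension at most $j-1$ is therefore at least $(l-j+1)/l$. Hence
\[
 \mathbb E\,J(\phi)\geq\mathbb E\,J(\phi)^2\geq l!/l^l\geq\exp(-l).
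\]
The torus has volume $(2\pi)^l$, so some choice of $S_1,\ldots,S_l$ satisfies
$\int J\,d\phi\geq1$. By the area formula, this integral equals
$\int_{\SO(d)}\#M^{-1}(W)\,dW$. By Sard's theorem, some regular value $W$ has
at least $1/\vol\SO(d)$ preimages. Their number is finite because the torus is
compact.

Taking the last column is a Riemannian submersion from $\SO(j)$ onto the unit
sphere $\mathbb S^{j-1}$, with fibers isometric to $\SO(j-1)$. By Stirling's
formula, $\log\vol\mathbb S^{j-1}=-\frac j2\log j+O(j)$. Therefore
\[
 \log\vol\SO(d)=\sum_{j=2}^d\log\vol\mathbb S^{j-1}
 =-\tfrac14d^2\log d+O(d^2).\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound for sparse programs]
\label{thm:sparse}
There are patterns of arbitrarily large size $N$, over products of copies of
$\R_+$ and $\Lc_3$, for which every exact dual has $\Omega(N\log N)$ scalar
variables.
\end{theorem}

\begin{proof}
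Take $S_1,\ldots,S_l$ and $W$ from Lemma~\ref{lem:rotations}. In the $j$th
factor of \eqref{eq:rotations}, replace $\cos\phi_j$ and $\sin\phi_j$ by
parameters $\alpha_j$ and $\beta_j$. Call the product $M(\alpha,\beta)$.

Start with a vector $\xi\in\R^d$ of variables and apply the factors from right
to left. Each factor changes two coordinates. Record their new values in two
new variables, using two equations with three terms each. Let $x$ consist of
$\xi$ and these $2l$ variables, and write the equations as $Ex=0$. Let $Zx$ be
the vector of final coordinates minus $W\xi$. Then $E$ is affine in
$(\alpha,\beta)$, and $\ker E\subseteq\ker Z$ if and only if
$M(\alpha,\beta)=W$. Write the free variables of \eqref{eq:test} as differences
of nonnegative variables. This gives a program $(P)$ whose data are affine in
$(\alpha,\beta)$ and have a fixed pattern of size $N=\Theta(d^2)$.

Take an exact dual for this pattern with $q$ scalar variables. By
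Lemma~\ref{lem:kernel}(a), it is feasible exactly when $M(\alpha,\beta)=W$.
Regard $\alpha$ and $\beta$ as unknowns, add the equations
$\alpha_j^2+\beta_j^2=1$, and rewrite the cone constraints using
\eqref{eq:slack}. We obtain equations of degree at most two in at most $3q+2l$
unknowns. Their real zero set maps continuously onto the finite solution set of
\eqref{eq:rotations}. It therefore has at least
$\exp(\frac14d^2\log d-O(d^2))$ connected components.

By Milnor's theorem \cite{Milnor}, a subset of $\R^j$ defined by any number of
equations of degree at most two has at most $2\cdot3^{j-1}$ connected
components. Hence $(3q+2l)\log3\geq\frac14d^2\log d-O(d^2)$, and
$q=\Omega(d^2\log d)=\Omega(N\log N)$.
\end{proof}

\begin{remark}[Infeasibility certificates]
Theorems~\ref{thm:lower} and~\ref{thm:sparse} also hold for SOCP systems, with
coefficients affine in $(A,b)$, that are feasible exactly when $(P)$ is
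infeasible. Add the equation $t_d=1$ to \eqref{eq:test}. By
Lemma~\ref{lem:kernel}(a), the result is infeasible exactly when
$\ker E\subseteq\ker Z$, and the proofs proceed as before. For the bound
$\sigma\geq mn$, compare $(A,b)$ with $(0,b)$, where $b=Ax\neq0$ and $x\in K$.
\end{remark}

\subsection{One occurrence of each entry is not enough}

\begin{proposition}[Two occurrences are needed]
\label{prop:twice}
For $K=\Lc_3\times\Lc_3\times\Lc_5$ and $m=4$, every copying exact dual uses
some entry of $A$ at least twice.
\end{proposition}

\begin{proof}
Use \eqref{eq:test} and \eqref{eq:EZ} with $d=e=r=2$. Take $x$ to be the last
four coordinates of $\Lc_5$, and let
\[
 V=\begin{pmatrix}\theta_1&1\\1&\theta_2\end{pmatrix},\qquad
 U=\begin{pmatrix}\theta_3&1\\1&\theta_4\end{pmatrix},\qquad
 W=\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
Up to sign, each $\theta_i$ is exactly one entry of $A$. The equation $VU=W$
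says that $\theta_1\theta_3=\theta_2\theta_4=0$ and
$\theta_1+\theta_4=\theta_2+\theta_3=1$. So an exact dual is feasible for just
two parameter vectors, namely $\theta'=(0,0,1,1)$ and $\theta''=(1,1,0,0)$.

Suppose that each $\theta_i$ occurs at most once in its constraints. Let
$\xi_i$ be the variable or constant that $\theta_i$ multiplies, with $\xi_i=0$
if there is no occurrence. Replace the product $\theta_i\xi_i$ by a new
variable $\eta_i$. The constraints then define a convex set $\mathcal C$ of
pairs $(\xi,\eta)$, independent of $\theta$. The dual is feasible at $\theta$
if and only if some point of $\mathcal C$ satisfies $\eta_i=\theta_i\xi_i$ for
all $i$.

Take such points $(\xi',\eta')$ for $\theta'$ and $(\xi'',\eta'')$ for
$\theta''$. No $\xi_i'$ or $\xi_i''$ is zero, since otherwise the $i$th
parameter could be changed without losing feasibility. For small $\tau>0$, the
ratios
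\[
 \frac{(1-\tau)\eta_i'+\tau\eta_i''}{(1-\tau)\xi_i'+\tau\xi_i''}
 \qquad(1\leq i\leq4)
\]
form a feasible parameter vector close to $\theta'$, and hence equal to
$\theta'$. It follows that $\eta_i''=\theta_i'\xi_i''$ for all $i$. Thus
$\theta''=\theta'$, a contradiction.
\end{proof}

\section{Relation to existing frameworks}
\label{sec:related}

In Pataki's framework \cite{Pataki}, the set $\Tc(K)$ is one more admissible
substitute for the tangent-space constraint. Hu's substitute \cite{Hu} applies
about $d^2/2$ fixed maps to full copies of a block $\Lc_d$, which accounts for
the cubic term in \eqref{eq:hu}. Ours starts from the standard splitting of
$\Lc_d$ into three-dimensional rotated cones, as used in \cite{VDHL}, and
perturbs each piece in both directions. The splitting takes place inside each
stage, so it does not increase the number of stages. The remaining ingredients
relate to earlier work as follows.
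\begin{enumerate}[leftmargin=2.2em]
\item The exact duals of \cite{Ramana,Pataki,LiuPataki,Hu} repeat the
constraint matrix in every stage. Proposition~\ref{prop:circuit} is what avoids
this. Tarasov and Vyalyi \cite{TV} had earlier encoded arithmetic circuits in
semidefinite programs, in order to compare the numbers that the circuits
compute. We need an exact representation, of linear size, of a linear map that
depends on real data.

\item Proposition~\ref{prop:border} follows the outline of Chen \cite{Chen}:
sum the squares of the tests, perturb a minimization problem, and use
semialgebraicity to control derivatives in the limit. In Chen's setting all
intermediate values are functions of the input. The variables of a dual can be
nonunique and unbounded. We handle them by a second penalty term and by
studying the third derivative of the squared distance to $\Gamma$.

\item The chain of cones in \eqref{eq:test} is a variant of the familiar
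examples that need many steps of facial reduction; see \cite{LMT}. Counting
connected components with Milnor's bound is the method of Ben-Or \cite{BenOr}.
The random product in Lemma~\ref{lem:rotations} is Kac's walk on $\SO(d)$. Its
derivatives with respect to the angles were used by Pillai and Smith \cite{PS}
to bound the mixing time.
\end{enumerate}

Any lower bound must restrict how the coefficients depend on the data, since
otherwise one could solve $(P)$ and write down its value. Our restriction to
affine dependence covers the dual of \cite{Hu}, and it can be relaxed.
Theorems~\ref{thm:lower} and~\ref{thm:sparse} remain valid, with other
constants, when the coefficients are computed by affine operations and
multiplications, provided that each multiplication is counted as a variable.
Indeed, each multiplication adds one unknown and one equation containing one
product of affine forms. Theorem~\ref{thm:sparse} also survives if the dual may
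contain semidefinite blocks, because $X\succeq0$ can be written as $X=YY^T$
with $Y$ triangular.

The results concern the size of formulations over exact real data. The constant
$C_\varepsilon$ inherits the large constants of fast matrix multiplication. The
circuit simulation saves coefficients by adding variables and cones, and its
constraints are not strictly feasible. We make no claim about numerical
behavior or the bit length of dual solutions. When the number of variables
matters most, one can impose $Y=B^T\Lambda$ directly. This gives an exact dual
of size $O(kN)$ with $O(kn)$ variables.

\section{Conclusion}

For every product of Lorentz cones, the smallest exact dual of a dense program
has size $\AR(n,m,k)$ up to a factor $n^{o(1)}$. In the worst case, the
exponent of exact duality for SOCP is the exponent of matrix multiplication.
This size is reached by a dual that uses each input entry at most twice and
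whose value is correct for all data.

For sparse programs the optimal size remains open. In the worst case over
patterns of size $N$, our results give the lower bound
$\Omega(\max\{N\log N,\,N^{\omega/2}\})$ and the upper bound $O(N^2)$.

\end{document}
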